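# A Sharp Hölder Threshold for the Scaled Isometric Embedding of VAE on Curved Cubes

Claude

*Autonomous unpublished manuscript*

## Abstract

Nakagawa, Kato and Suzuki describe an optimal variational autoencoder (VAE) by a decoder whose Jacobian columns become an orthonormal frame after scaling by the posterior standard deviations. On curved data, this condition may have no smooth solution. We find the critical regularity of solutions when the prior is unconstrained, the latent support is a cube, and the data manifold is a cube with a smooth Riemannian metric whose faces meet at right angles. The last condition is necessary.

For every $\alpha<1/2$ and in every dimension, exact $C^1$ solutions with an $\alpha$-Hölder frame exist, and they uniformly approximate every smooth parametrization of the data. For $\alpha>1/2$ and dimension at least three, a generic such metric has no solution. We also obtain a rate for the exact $\beta$-VAE objective with square error and a smooth positive data density. With a learned prior and no extra latent dimensions, a diagonal posterior comes within $\beta^{1/2-o(1)}$ nats of the value predicted by Nakagawa et al. No model achieves a larger exponent.

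## 1. Introduction

The diagonal posterior of VAE (Kingma & Welling, 2014) constrains the geometry of its decoder. Rolínek et al. (2019) showed that it promotes orthogonal Jacobian columns, and Reizinger et al. (2022) derived this effect in the limit of small decoder noise. Nakagawa et al. (2021) added a formula for the column lengths, for general loss metrics and priors. They concluded that VAE is a non-linearly scaled isometric embedding and a rate-distortion optimal encoder. However, they minimize at each data point separately, which leaves open whether one decoder can realize all these minima.

This is a serious issue, because orthogonality imposes $n(n-1)/2$ equations on $n$ functions. DeTurck & Yang (1984) solved them locally for $n=3$. However, Gauduchon & Moroianu (2020) showed that complex projective spaces of real dimension at least four have no smooth solution, even locally. Sorrenson et al. (2025) argued that the absence of orthogonal coordinates limits what a diagonal VAE can represent. Nakagawa et al. themselves expected curvature to fragment the representation at small $\beta$.

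Our starting point is that the posterior variances may oscillate much more strongly than the directions of the Jacobian columns. We use this freedom to absorb curvature. Throughout, the data manifold is a right-angled Riemannian cube, the latent dimension equals its dimension $n$, and the prior is unconstrained.

1. We prove that the scaled isometric embedding exists globally and exactly, with an $\alpha$-Hölder frame, for all $n\ge2$ and $\alpha<1/2$ (Theorem 1).

2. We locate the boundary between flexibility and rigidity.

   (a) Below $1/2$, solutions approximate every smooth parametrization, so orthogonality does not identify the latent variables (Theorem 1).

   (b) Above $1/2$, generic data with $n\ge3$ have no solution (Theorem 2).

   (c) If the column lengths also have Hölder exponent above $1/2$, the classical curvature obstruction holds locally (Proposition 1).

3. For square error and smooth positive densities, we prove that the exact objective approaches its predicted value at rate $\beta^{1/2-o(1)}$, without cutting the manifold. This exponent is optimal (Theorem 3).

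## 2. Variational autoencoder

Let $Q=[0,1]^n$, $n\ge2$. We parametrize the data manifold by $x\in Q$ and write $g$ for the smooth metric obtained from the quadratic part of the reconstruction loss. For square error and a smooth embedding $\iota:Q\to\mathbb R^m$, this is $g=D\iota^{\top}D\iota$. The $\beta$-VAE objective (Higgins et al., 2017) is then

$$
L=\mathbb E\,|\iota(X)-\mathrm{Dec}(Z)|^2+\beta\,\mathbb E\,D_{\rm KL}\big(q(\cdot|X)\,\|\,p_Z\big),
$$

where $Z\sim q(\cdot|X)=\mathcal N(\mu(X),\operatorname{diag}\sigma_j(X)^2)$ and $p_Z$ is the prior.

Let $p$ be the density of $X$ with respect to the volume of $g$, and let $H(X)=-\mathbb E\log p(X)$. The excess over the minimum predicted by Nakagawa et al., in nats, is

$$
\Delta=\frac L\beta+\frac n2\log(\pi\beta)-H(X).
$$

When $m=n$, this is the expected log-density of the data minus the evidence lower bound with decoder variance $\beta/2$.

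## 3. Scaled isometric embedding

A **box map** is a $C^1$ map $f:Q\to Q$ with invertible derivative such that $f_i=0$ exactly where $z_i=0$, and $f_i=1$ exactly where $z_i=1$. It is a covering of $Q$, hence a diffeomorphism. Every $C^1$ diffeomorphism of $Q$ is a box map up to permuting and reflecting the latent coordinates.

Write $f^*g=Df^{\top}g(f)Df$. The optimality condition of Nakagawa et al. (their Lemma 4) is

$$
(2\sigma_j^2/\beta)\,(f^*g)_{jk}=\delta_{jk}. \tag{1}
$$

We call a box map an **orthogonal decoder** if $f^*g$ is diagonal. It then solves (1) with $\sigma_j=\sqrt{\beta/2}/h_j$, where $h_j=|\partial_jf|_g$. Its **frame** is the orthonormal family

$$
e_j=\partial_jf/h_j .
$$

These are the vectors $\boldsymbol x_{y_j}$ of the implicit isometric embedding. The forms $h_j\,dz_j$ need not be closed, so (1) does not force $g$ to be flat.

The metric is **right-angled** if $(g^{-1})_{ij}=0$ whenever $i\ne j$ and $x_i,x_j\in\{0,1\}$. This says that the faces meet orthogonally. Pullback by a box map preserves the condition, so it is necessary for an orthogonal decoder to exist. It does not restrict the geometry away from the boundary.

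## 4. Understanding when the scaled isometric embedding exists

This section first explains the construction and then carries it out. Next we prove that its exponent is sharp. Lastly we apply it to the exact objective.

### 4.1 Absorbing curvature in the posterior variance

Replacing $z_i$ by $z_i+U(\Lambda z_i)/\Lambda$ changes the length of the $i$-th column and preserves orthogonality. Now let the periodic profile $U$ depend slowly on $z_j$. This adds an average shear $\langle U'\partial_jU\rangle/\Lambda$ to the $(i,j)$ entry of the metric. Each latent variable has its own fast phase, so all entries can be corrected at once.

To remove an error of size $\delta$, we change lengths by an amount $a$ and directions by only $\delta/a$. Taking $a$ nearly constant leaves an error of about $\delta^2$. In the iteration, directions move by about $\delta$ at frequency about $\delta^{-2}$. This is the source of the exponent $1/2$.

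### 4.2 Derivation of the embedding below exponent 1/2

In this subsection we use the maximum norm and its operator norm.

**Lemma 1. Coarse orthogonalization:** Let $g$ be smooth and right-angled. There is $C_g$ such that, for every $\eta>0$, some smooth box map $\varphi$ satisfies

$$
|\varphi-\mathrm{id}|\le\eta,\qquad |D\varphi|,\ |(D\varphi)^{-1}|\le C_g,\qquad |(\varphi^*g)_{ij}|\le\eta\quad(i\ne j).
$$

**Proof:** We make the coordinate lines nearly normal to the faces and then correct one entry at a time. Appendix A.1 gives the details. ∎

The main step uses the convex complex domains

$$
\Omega_\lambda=\{z\in\mathbb C^n:\operatorname{dist}(z,Q)<1/\lambda\}.
$$

**Lemma 2. Quadratic reduction of the error:** For each $M\ge1$ there are $c,C>0$, depending only on $n$ and $M$, with the following property. Let $\lambda\ge1$, $0<a\le c$ and $0<\delta\le ca^2$. Let $G$ be holomorphic on $\Omega_\lambda$ and restrict to a right-angled metric on $Q$. Suppose that on $\Omega_\lambda$,

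$$
M^{-1}\le|G_{ii}|\le M,\qquad |G_{ij}|\le\delta\quad(i\ne j).
$$

Put $\lambda'=\lambda a^2/\delta$. Then there is a holomorphic $\varphi:\Omega_{\lambda'}\to\Omega_{4\lambda}$, restricting to a box map, such that

$$
|\varphi-\mathrm{id}|\le Ca/\lambda',\qquad |D\varphi-\operatorname{diag}(m_i)|\le C\delta/a \tag{2}
$$

for functions $m_i$ with $|m_i-1|\le Ca$. Moreover,

$$
|(\varphi^*G)_{ii}-G_{ii}|\le Ca,\qquad |(\varphi^*G)_{ij}|\le C\delta^2/a^3\quad(i\ne j). \tag{3}
$$

**Proof:** Choose $\Lambda\in2\pi\mathbb N$ with $\lambda'\le\Lambda\le2\lambda'$. We construct functions of $z$ and of $2\pi$-periodic variables $t_i$ with $|\operatorname{Im}t_i|\le2$, and set $t=\Lambda z$ at the end. Write $\partial_i$ and $D_i$ for derivatives in $z_i$ and $t_i$, and $\langle\cdot\rangle$ for the mean over real $t$. We differentiate at most twice in $z$. By Cauchy's estimate, each such derivative costs a factor $O(\lambda)$ on $\Omega_{4\lambda}$.

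*Step 1: the profiles.* Put $B_{2j-1}=a\cos\lambda z_j$ and $B_{2j}=a\sin\lambda z_j$. For $k\in\{2j-1,2j\}$ define

$$
A_{ik}=\frac{\Lambda G_{ij}}{2ka^2\lambda^2G_{ii}}\,\partial_jB_k\quad(j\ne i),\qquad A_{ik}=0\quad(j=i).
$$

With $N=2n+1$ and $F_i=-\frac12\sum_kkA_{ik}B_k$, set

$$
U_i(z,t_i)=F_i(1-\cos Nt_i)+\sum_{k=1}^{2n}\big[A_{ik}(\cos kt_i-\cos Nt_i)+B_k\sin kt_i\big].
$$

Then $U_i=O(a)$ and $U_i(z,0)=0$. Put $m_i=1+D_iU_i$. For $j\ne i$, orthogonality of Fourier modes gives

$$
\langle m_i\partial_jU_i\rangle
=\partial_jF_i+\sum_k\frac k2\,(B_k\partial_jA_{ik}-A_{ik}\partial_jB_k)
=-\sum_kkA_{ik}\partial_jB_k=-\frac{\Lambda G_{ij}}{2G_{ii}} .
$$

Therefore, for each pair $i<j$, the function

$$
R(z,t_i,t_j)=\Lambda m_im_jG_{ij}+G_{ii}m_i\partial_jU_i+G_{jj}m_j\partial_iU_j
$$

has mean zero. It is a trigonometric polynomial in $(t_i,t_j)$ of bounded degree and size $O(a\lambda)$.

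*Step 2: correctors that preserve the faces.* Let

$$
R_0(z)=R(z,0,0)=\Lambda G_{ij}\,m_im_j\big|_{t=0}.
$$

Let $\mathcal L_i$ denote linear interpolation in $z_i$ between the values at $z_i=0$ and $z_i=1$. By analytic continuation, $(G^{-1})_{ij}=0$ at all points of $\Omega_\lambda$ with $z_i,z_j\in\{0,1\}$. Since $(G^{-1})_{ij}=-G_{ij}/(G_{ii}G_{jj})+O(\delta^2)$, we have $G_{ij}=O(\delta^2)$ at those points. Hence

$$
\mathcal L_i\mathcal L_jR_0=O(\Lambda\delta^2).
$$

Integrating each Fourier mode in a variable on which it depends, write $R=D_jS+D_iT$. Suppressing $z$, define

$$
\begin{aligned}
\psi&=-S(0,t_j)\sin t_i+T(t_i,0)\sin t_j+\big(D_jS(0,0)-\mathcal L_iR_0\big)\sin t_i\sin t_j,\\
V_{ij}&=S+D_i\psi,\\
V_{ji}&=T-D_j\psi-(\mathcal L_i\mathcal L_jR_0)\sin t_i .
\end{aligned}
$$

Both correctors are $O(a\lambda)$, and

$$
D_jV_{ij}+D_iV_{ji}=R+O(\Lambda\delta^2). \tag{4}
$$

Using $D_jS(0,0)+D_iT(0,0)=R_0$, we also find

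$$
V_{ij}\big|_{t_i=0}=\big((1-\mathcal L_i)R_0\big)\sin t_j,\qquad
V_{ji}\big|_{t_j=0}=\big((1-\mathcal L_j)\mathcal L_iR_0\big)\sin t_i .
$$

So for every ordered pair, $V_{ij}=0$ when $t_i\in2\pi\mathbb Z$ and $z_i\in\{0,1\}$.

*Step 3: the map.* Define

$$
w_i=-\frac{1}{G_{ii}m_i}\sum_{j\ne i}V_{ij},\qquad
\varphi_i(z)=z_i+\frac{U_i(z,\Lambda z_i)}{\Lambda}+\frac{w_i(z,\Lambda z)}{\Lambda^2}.
$$

The entries of its Jacobian are

$$
(D\varphi)_{ij}=m_i\delta_{ij}+\frac{\partial_jU_i+D_jw_i}{\Lambda}+\frac{\partial_jw_i}{\Lambda^2}.
$$

The second term is $O(\delta/a)$. The third is $O(\delta^2/a^3)$, which is also $O(\delta/a)$. This proves (2), and $\varphi(\Omega_{\lambda'})\subset\Omega_{4\lambda}$ for small $c$.

The map is real on $Q$ and satisfies $\varphi_i=z_i$ for $z_i\in\{0,1\}$. Since $D\varphi=I+O(a)$, each $\varphi_i$ increases strictly in $z_i$. Thus $\varphi$ is a box map.

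Replacing $G(\varphi(z))$ by $G(z)$ changes diagonal entries by $O(\delta/a)$ and other entries by $O(\delta^2/a)$. The first bound in (3) follows. For $i<j$, expanding the pullback gives

$$
\begin{aligned}
(\varphi^*G)_{ij}
&=m_im_jG_{ij}+\frac{G_{ii}m_i(\partial_jU_i+D_jw_i)+G_{jj}m_j(\partial_iU_j+D_iw_j)}{\Lambda}+O(\delta^2/a^3)\\
&=\frac{R-D_jV_{ij}-D_iV_{ji}}{\Lambda}+O(\delta^2/a^3).
\end{aligned}
$$

In the last line we used that $m_i$ and $V_{ik}$, for $k\ne j$, do not depend on $t_j$. Equation (4) completes the proof. ∎

**Theorem 1. Existence and density of scaled isometric embeddings:** Let $g$ be a smooth right-angled metric on $Q$, and let $0<\alpha<1/2$. Every smooth box map $F$ is a uniform limit of orthogonal decoders whose frames belong to $C^\alpha(Q)$. The decoders belong to $C^{1,\alpha'}(Q)$ for some $\alpha'>0$ depending only on $\alpha$.

**Proof:** *Parameters.* For $0<\theta<1/8$ put

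$$
b=2-4\theta,\qquad \kappa=\frac{1-2\theta}{1-4\theta}.
$$

Take $\theta$ so small that $\alpha<(1-\theta)/(\kappa b)$, and take $0<\alpha'<\theta/(\kappa b)$.

Apply Lemma 1 to $F^*g$, and write $\hat F=F\circ\varphi$ and $\hat g=\hat F^*g$. The eigenvalues of $\hat g$ lie in $[2/M,M/2]$, with $M$ independent of $\eta$. We may therefore first choose a small $\delta_*=\delta_*(n,M,\theta)$ and then take any $\eta\le\delta_*^b/4$.

Let $\delta_0\in[\delta_*^b,\delta_*]$ be arbitrary. With a large constant $K$ chosen last, set

$$
\delta_{r+1}=\delta_r^b,\qquad a_r=\delta_r^\theta,\qquad \lambda_r=K\delta_r^{-\kappa}.
$$

These satisfy $\lambda_{r+1}=\lambda_ra_r^2/\delta_r$.

*Analytic approximations of the metric.* We use two classical facts (see DeVore & Lorentz, 1993).

- By Jackson's theorem, a smooth function on $Q$ has polynomial approximations of degree $d$ in each variable with error $O(d^{-k})$, for every $k$.
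- By Bernstein's inequality, such a polynomial is bounded on $\Omega_{d^2}$ by a dimensional constant times its maximum on $Q$.

Take $d=\lceil\lambda_r^{1/4}\rceil$, and approximate $\hat g^{-1}$ within $O(\lambda_r^{-3})$ by a real symmetric polynomial matrix. Apply $1-\mathcal L_i\mathcal L_j$ to each off-diagonal entry $(i,j)$. This preserves the error bound, because $\hat g$ is right-angled. Let $g_r$ be the inverse of the resulting matrix.

For large $K$, the metric $g_r$ is right-angled. By the second fact and Cauchy's estimate, it is holomorphic on $\Omega_{\lambda_r/2}$, where it differs by $O(\lambda_r^{-1/2})$ from $\hat g$ at the nearest point of $Q$. Also $\lambda_r^{-3}\le K^{-3}\delta_{r+1}$. Applying the second fact to the difference of consecutive polynomials, we get, for large $K$,

$$
|g_{r+1}-g_r|\le\frac{\delta_{r+1}}{8n^2}\ \text{ on }\Omega_{\lambda_{r+1}/2},\qquad |g_r-\hat g|\le\delta_r\ \text{ on }Q. \tag{5}
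$$

*Induction.* Start with $f_0=\mathrm{id}$. We construct box maps $f_r$, holomorphic on $\Omega_{\lambda_r}$, with $|Df_r-I|\le1/2$. This bound implies $f_r(\Omega_{\lambda_r})\subset\Omega_{\lambda_r/2}$. We also require that $G_r=f_r^*g_r$ satisfy the hypotheses of Lemma 2 with parameters $\lambda_r,a_r,\delta_r$. This holds for $r=0$ when $K$ is large.

Given $f_r$, let $\varphi_r$ be the map from Lemma 2, and put $f_{r+1}=f_r\circ\varphi_r$. By (2) and Cauchy's estimate,

$$
Df_{r+1}=Df_r\operatorname{diag}(m_i)+O(\delta_r/a_r)\qquad\text{on }\Omega_{\lambda_{r+1}}. \tag{6}
$$

In particular, $Df_{r+1}-Df_r=O(a_r)$. Next,

$$
G_{r+1}=\varphi_r^*G_r+f_{r+1}^*(g_{r+1}-g_r).
$$

By (3) and (5), its off-diagonal entries are at most $C\delta_r^{2-3\theta}+\delta_{r+1}/2\le\delta_{r+1}$. Its diagonal entries differ from those of $G_r$ by $O(a_r)$. The sum $\sum_ra_r$ tends to zero with $\delta_*$, so all the required bounds persist.

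*Convergence.* A holomorphic function bounded by $B$ on $\Omega_\lambda$ has $C^\gamma(Q)$ norm $O(B\lambda^\gamma)$ for $0<\gamma<1$. Hence

$$
\|Df_{r+1}-Df_r\|_{C^{\alpha'}}\le CK\,\delta_r^{\theta-\kappa b\alpha'},
$$

which is summable. By (2), the total displacement is $O(1/K)$. So $f_r$ converges in $C^{1,\alpha'}$ to a box map $f_\infty$, and $f_\infty^*\hat g$ is diagonal.

Let $v_{r,j}$ be the $j$-th column of $Df_r$ divided by its $j$-th entry. The factor $m_j$ in (6) cancels in this quotient. Thus $v_{r+1,j}-v_{r,j}=O(\delta_r/a_r)$ on $\Omega_{\lambda_{r+1}}$, and

$$
\|v_{r+1,j}-v_{r,j}\|_{C^\alpha}\le CK\,\delta_r^{1-\theta-\kappa b\alpha}.
$$

This is also summable, so the limit $v_j$ belongs to $C^\alpha$.

The map $f=\hat F\circ f_\infty$ is an orthogonal decoder. Its frame consists of the normalized vectors $D\hat F(f_\infty)v_j$, so it belongs to $C^\alpha$. Finally, $f\to F$ uniformly as $\eta\to0$ and $K\to\infty$. ∎

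**Lemma 3. Smooth approximate decoders:** Let $g$ and $F$ be as in Theorem 1, and fix $1<\kappa<3/2$ and $\eta>0$. There is $C$ such that, for every small $\delta$, some smooth box map $f$ within $\eta$ of $F$ satisfies

$$
|Df|,\ |(Df)^{-1}|\le C,\quad |D^2f|\le C\delta^{-\kappa},\quad |D^3f|\le C\delta^{-2\kappa},\quad |(f^*g)_{ij}|\le2\delta\ \ (i\ne j).
$$

**Proof:** Run the induction above with the $\theta$ that corresponds to $\kappa$. Choose $\delta_0\in[\delta_*^b,\delta_*]$ and $r$ so that $\delta_r=\delta$, and take $f=\hat F\circ f_r$. The bounds follow from (5) and Cauchy's estimate, uniformly in $\delta_0$. ∎

### 4.3 Obstruction above exponent 1/2

A subscript $\ell$ denotes convolution with an even mollifier of radius $\ell$. For $u,v\in C^\alpha$ and $0<\alpha<1$, we use the standard estimates

$$
u_\ell-u=O(\ell^\alpha),\qquad Du_\ell=O(\ell^{\alpha-1}),\qquad D^k\big((uv)_\ell-u_\ell v_\ell\big)=O(\ell^{2\alpha-k}) \tag{7}
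$$

(Constantin et al., 1994; Conti et al., 2012).

Let $f$ be an orthogonal decoder with a $C^\alpha$ frame, where $1/2<\alpha<1$. The lengths $h_j$ are only assumed continuous. Regard $e_j$ as a function of $x=f(z)$, and put $\vartheta^j=g(e_j,\cdot)$.

**Lemma 4. Frobenius condition for a Hölder frame:** There is $K$ such that, at distance at least $K\ell$ from $\partial Q$,

$$
d\vartheta^i_\ell(e_j,e_k)=O(\ell^{2\alpha-1})\qquad(j,k\ne i).
$$

**Proof:** We integrate over the level sets of the $i$-th latent variable and control their uneven spacing by Young's integral. Appendix A.2 gives the details. ∎

**Theorem 2. Sharpness of the exponent:** Let $g$ be smooth and right-angled. If an orthogonal decoder has a $C^\alpha$ frame with $\alpha>1/2$, then on each face the tangential frame vectors are principal directions of that face.

For $n\ge3$, there is consequently a $C^\infty$-open and dense set of right-angled metrics that have no orthogonal decoder with a $C^\alpha$ frame for any $\alpha>1/2$.

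**Proof:** We may assume $\alpha<1$. For distinct $i,j,k$, put $T_{ijk}=(\nabla_{e_k}\vartheta^i_\ell)(e_j)$. Lemma 4 gives

$$
T_{ijk}=T_{ikj}+O(\ell^{2\alpha-1}).
$$

Since $\langle\vartheta^i,\vartheta^j\rangle_g=0$, the estimates (7) give $d\langle\vartheta^i_\ell,\vartheta^j_\ell\rangle_g=O(\ell^{2\alpha-1})$. Hence

$$
T_{ijk}=-T_{jik}+O(\ell^{2\alpha-1}).
$$

Applying these two relations alternately, three times each, yields

$$
T_{ijk}=O(\ell^{2\alpha-1}). \tag{8}
$$

Let $\gamma(t)$ be a segment of a $k$-th coordinate curve in a face $x_i\in\{0,1\}$. Put $\xi=\vartheta^i\circ\gamma$ and $v=e_j\circ\gamma$. The covector $\xi$ is $C^1$, because it is the smooth unit conormal of the face evaluated along a $C^1$ curve.

Move $\gamma$ inward by $x\mapsto K\ell(1,\dots,1)+(1-2K\ell)x$. Let $\tilde\xi$ and $\tilde v$ be the values of $\vartheta^i_\ell$ and $(e_j)_\ell$ along the moved curve. They are within $O(\ell^\alpha)$ of $\xi$ and $v$, and their derivatives are $O(\ell^{\alpha-1})$. So (8) gives $(\nabla_t\tilde\xi)(\tilde v)=O(\ell^{2\alpha-1})$, where $\nabla_t$ is taken along $\gamma$. Integration by parts gives

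$$
\int\big(\nabla_t(\tilde\xi-\xi)\big)(\tilde v)\,dt=O(\ell^{2\alpha-1}).
$$

Letting $\ell\to0$, we obtain $\int(\nabla_t\xi)(v)\,dt=0$ on every segment. Thus the unit normal $\nu_i$ of the face satisfies $\langle\nabla_{e_k}\nu_i,e_j\rangle=0$. This is the first assertion.

Let $x_*$ be the centre of $\{x_1=x_2=0\}$. At this point $e_1=\nu_1$ and $e_2=\nu_2$, and the coordinate vector $\partial/\partial x_3$ lies in the span of $e_3,\dots,e_n$. Therefore

$$
J(g):=\big\langle\nabla_{\partial/\partial x_3}\nu_1,\nu_2\big\rangle(x_*)
$$

must vanish. The condition $J(g)\ne0$ is open.

To see that it is dense, add $\tau x_2\chi(x)$ to $g_{13}$ and $g_{31}$, where $\chi$ is a bump supported near $x_*$ with $\chi(x_*)=1$. The metric stays right-angled. At $x_*$ we have $dx_2(\nu_1)=0$, so the formula for the Christoffel symbols shows that $J$ changes by

$$
-\tfrac\tau2\,dx_1(\nu_1)\,dx_2(\nu_2).
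$$

This is nonzero for every $\tau\ne0$. ∎

This obstruction uses the boundary. If the lengths are as regular as the frame, there is also a local one.

**Proposition 1. Curvature obstruction:** Let $g$ be a smooth metric with curvature tensor $\mathrm{Rm}$. Let $f$ be a local $C^{1,\alpha}$ diffeomorphism, $\alpha>1/2$, with $f^*g$ diagonal. Then $\mathrm{Rm}(e_i,e_j,e_k,e_l)=0$ whenever the four indices are distinct.

**Proof:** For the mollified map, this curvature component tends to zero in distributions. Appendix A.3 gives the calculation. ∎

### 4.4 Quantitative rate for the exact objective

**Theorem 3. Square-root law:** Let $\iota:Q\to\mathbb R^m$ be a smooth embedding whose metric is right-angled. Let $p$ be smooth and positive on $Q$.

(a) Fix $\gamma,\eta>0$ and a smooth box map $F$. For all small $\beta$, there are a prior on $\mathbb R^n$, a diagonal Gaussian encoder and a decoder with

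$$
\Delta\le C\beta^{1/2-\gamma}.
$$

The encoder mean is $f^{-1}$, where $f$ is a smooth box map within $\eta$ of $F$. The constant $C$ does not depend on $\beta$.

(b) There is $c>0$ such that $\Delta\ge c\beta^{1/2}$ for all small $\beta$. This holds for every latent space, prior, stochastic encoder and measurable decoder.

**Proof of (a):** Put $\varepsilon=\sqrt{\beta/2}$. Take $f$ from Lemma 3 with $\delta=\varepsilon^{1/(1+\kappa)}$, and put $\lambda=\delta^{-\kappa}$, so that $\varepsilon\lambda=\delta$. Write $G=f^*g$, $\Phi=\iota\circ f$ and $\mu=f^{-1}(X)$. The density of $\mu$ is $\rho=(p\circ f)\sqrt{\det G}$.

Let $\Pi$ be the nearest-point projection onto $Q$. Choose

$$
\sigma_j=\frac{\varepsilon}{\sqrt{G_{jj}(\mu)}},\qquad \mathrm{Dec}=\Phi\circ\Pi,\qquad p_Z(z)\propto\rho(\Pi z)\,e^{-|z-\Pi z|^2/\varepsilon^2}.
$$

The normalizing constant of the prior is $1+O(\varepsilon)$. Inserting the entropy of the Gaussian encoder gives the identity

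$$
\Delta=\mathbb E\Big[\frac{|\Phi(\Pi Z)-\Phi(\mu)|^2}{\beta}-\frac n2\Big]
+\mathbb E\log\frac{\rho(\mu)}{p_Z(Z)}
+\frac12\,\mathbb E\log\frac{\prod_jG_{jj}(\mu)}{\det G(\mu)} .
$$

The last term is $O(\delta^2)$. Conditionally on $\mu$, the first two are $O(1)$, since $\Phi$ is Lipschitz and $|\nabla\log\rho|\le C\lambda$. The points $\mu$ within $\varepsilon\log(1/\varepsilon)$ of $\partial Q$ therefore contribute $O(\varepsilon\log(1/\varepsilon))$.

For all other $\mu$, the probability that $Z\notin Q$ is smaller than any power of $\varepsilon$. Expand in $\zeta=Z-\mu$. We have $\mathbb E[\zeta^\top G(\mu)\zeta\mid\mu]=n\varepsilon^2$. The cubic term of the square error and the linear term of $\log\rho$ have mean zero. By Lemma 3, the remainders contribute $O(\varepsilon^2\lambda^2)$. Hence

$$
\Delta\le C\big(\delta^2+\varepsilon\log(1/\varepsilon)\big)\le C\beta^{1/(1+\kappa)}.
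$$

Take $\kappa$ close to $1$.

**Proof of (b):** The bound comes from a layer of width $\sqrt\beta$ at one face. Appendix A.4 gives the details. ∎

**Remark 1:** Part (b) covers all encoders, so part (a) places the diagonal VAE within $O(\beta^{1/2-\gamma})$ nats of the unrestricted rate-distortion optimum. The sharpness statement concerns $\Delta$, not the difference between those two optima.

**Remark 2:** The prior in part (a) depends on $\beta$ and need not factorize. We do not claim Theorem 1 or Theorem 3(a) for the fixed prior $\mathcal N(0,I)$.

## 5. Examples

**Flat data.** On the Euclidean cube, the identity is an orthogonal decoder. By Theorem 1, there are also orthogonal decoders uniformly close to any smooth mixing of the factors by a box map. By Theorem 3, models close to each such mixing attain the optimal exponent.

**An explicit critical metric.** For $n=3$, take

$$
g=I+x_2(1-x_2)\sin(\pi x_3)\,(dx_1\otimes dx_3+dx_3\otimes dx_1).
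$$

It is right-angled and has $J(g)=-1/2$. It has orthogonal decoders with $C^\alpha$ frames for every $\alpha<1/2$, and for no $\alpha>1/2$.

**Data with no smooth local solution.** Let $g$ equal the Fubini–Study metric of $\mathbb{CP}^3$ on an interior ball and the Euclidean metric near $\partial Q$. The ball has no smooth orthogonal coordinates (Gauduchon & Moroianu, 2020). Theorem 1 nevertheless gives a global orthogonal decoder. By Nash's smooth embedding theorem, $g$ is induced by an embedding into some $\mathbb R^m$, so Theorem 3 applies too.

## 6. Relation with previous studies

First, our results address the existence question left by Nakagawa et al. (2021). In our setting, their equation (1) is always solvable and their predicted loss is asymptotically correct. For generic data with $n\ge3$, however, no solution is smooth. With a learned prior, fine oscillations of the posterior variances reach the optimal exponent without fragmentation. In particular, the absence of smooth orthogonal coordinates, emphasized by Sorrenson et al. (2025), does not by itself leave a gap in the limit.

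Next, orthogonal Jacobian columns are the defining assumption of independent mechanism analysis (Gresele et al., 2021). Simon et al. (2026) give an identifiability result for dependent factors on a cube, assuming analytic decoders and a further condition on their frames. Theorem 1 shows that identifiability on a cube with a free prior fails for Hölder frames below exponent $1/2$.

Finally, the proofs build on several known ideas. Lemma 1 is a convex integration argument in the tradition of Nash (1954), Kuiper (1955) and Gromov (1986). The profiles in Lemma 2 use the classical Clebsch form $\sum A\,dB$. Combining a quadratic iteration with analytic approximation goes back to Moser (1966). For smooth maps, the first assertion of Theorem 2 is Dupin's theorem, and Proposition 1 is classical. Our extensions use commutator estimates as in Conti et al. (2012), together with the integral of Young (1936).

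The closest threshold results are those of De Lellis & Inauen (2020) and Cao & Inauen (2020). They show that $1/2$ is critical for a boundary identity of isometric embeddings in high codimension. Our problem has no extra codimension and is overdetermined for $n\ge4$. The new ingredient is Lemma 2, which corrects all entries at once while changing directions much less than lengths.

## 7. Conclusion

On right-angled Riemannian cubes with a free prior, the scaled isometric embedding of VAE exists in every dimension. For generic metrics with $n\ge3$, the critical Hölder exponent of its frame is exactly $1/2$. Under the assumptions of Theorem 3, the same construction gives the optimal exponent for the exact objective. We leave open the endpoint $\alpha=1/2$, the threshold without boundary conditions, and the rate for a fixed Gaussian prior.

## Appendix A. Derivations and proofs in Section 4

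Write $I_i$ for the $i$-th standard basis vector.

### A.1 Proof of Lemma 1: Coarse orthogonalization

We compose a number of box maps that depends only on $n$, pulling back the metric after each. Each map can be made arbitrarily close to the identity. Its derivative and inverse derivative are bounded in terms of the eigenvalue bounds of the current metric alone. Uniform errors at one stage are therefore amplified by only a bounded factor.

*Step 1: the faces.* On the face $z_i=0$, let $N$ be the $g$-normal vector with $N^i=1$, extended independently of $z_i$. Since $g$ is right-angled, $N^k=0$ for $z_k\in\{0,1\}$, $k\ne i$. Take a smooth $\chi$, vanishing on $[1,\infty)$, with $\chi(0)=0$ and $\chi'(0)=1$. Set

$$
\varphi=z+\tau\chi(z_i/\tau)(N-I_i).
$$

Its derivative is a bounded shear plus $O(\tau)$. Also $|\varphi_k-z_k|=O(\tau\operatorname{dist}(z_k,\{0,1\}))$ for $k\ne i$, and $\varphi_i=z_i$. So it is a box map for small $\tau$.

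On $z_i=0$ we have $(\varphi^*g)_{ik}=0$ for all $k\ne i$. On a face $z_k\in\{0,1\}$ with $k\ne i$, we have $\partial_k\varphi=I_k+O(\tau)$, while the other columns are tangent to the face. Smallness of $g_{kl}$, $l\ne k$, on that face is thus preserved up to a bounded factor and $O(\tau)$. The face $z_i=1$ is unaffected.

Treat all $2n$ faces in this way, and then cut off the small entries near the faces. The resulting metric is arbitrarily close to the class $\mathcal C$ of smooth metrics with $g_{kl}=0$ near $z_k\in\{0,1\}$ for all $k\ne l$.

*Step 2: one entry.* Fix $g\in\mathcal C$, indices $i\ne j$ and a sign $s=\pm1$. Put $r=\max(0,-sg_{ij})$. We will replace $g_{ij}$ by $g_{ij}+sr$ and keep the other off-diagonal entries, all up to $O(\eta)$. The result is again within $O(\eta)$ of $\mathcal C$. Using both signs for every pair then proves the lemma.

Let $P$ be the $g$-orthogonal complement of $\{I_k:k\ne i,j\}$. Let $c$ and $d$ be the orthogonal projections of $(I_i+sI_j)/2$ and $(I_i-sI_j)/2$ onto the plane $P$. The functional $\omega=dz_i+s\,dz_j$ has $\omega(c)=1$ and $\omega(d)=0$.

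Consider the arc

$$
\{v\in P:\ |v|_g^2=|c|_g^2+r,\ \ \omega(v)\ge1\}.
$$

Its endpoints $A,B$ lie on $c+\mathbb Rd$; order them in the direction of $d$. Write $c=(1-k_0)A+k_0B$ with $k_0\in[0,1]$. Let $\Gamma$ traverse the arc from $A$ to $B$ at constant speed on $[0,1]$, and extend it constantly on both sides. Let $T(t)$ be a periodic triangle wave with range $[0,1]$, and put

$$
v(z,t)=\Gamma\Big(\frac{k_0(1+\eta)-T(t)}{\eta}\Big).
$$

This is continuous, including where the arc shrinks to a point. It spends time fractions $1-k_0+O(\eta)$ at $A$ and $k_0+O(\eta)$ at $B$, so its mean is $c+O(\eta)$. It equals $c$ wherever $r=0$.

Smoothing $v-c$ and subtracting the mean gives a smooth, periodic, $P$-valued function $w=v-c+O(\eta)$ of mean zero. It vanishes near the faces with index $i$ or $j$. Let $W=\int_0^tw$, and set

$$
\varphi=z+K^{-1}W\big(z,K(z_i+sz_j)\big).
$$

As $K\to\infty$, we have $D\varphi=I+w\otimes\omega+o(1)$, so $\det D\varphi=\omega(c+w)+o(1)\ge1/2$. Near each face $z_k\in\{0,1\}$ we have $W^k=0$, since $g\in\mathcal C$. Thus $\varphi$ is a box map for large $K$. Finally,

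$$
(\varphi^*g)_{ij}=g_{ij}+s\big(|c+w|_g^2-|c|_g^2\big)+o(1)=g_{ij}+sr+O(\eta).
$$

The other off-diagonal entries change by $o(1)$, because $w\perp I_k$ for $k\ne i,j$. ∎

### A.2 Proof of Lemma 4: Frobenius condition

Relabel so that $i=n$, and write $\vartheta=\vartheta^n$. At the given point $x_0$, use affine coordinates $y=(y',y_n)$ with origin $x_0$ and basis $e_1(x_0),\dots,e_n(x_0)$. The mollifier becomes a function $\rho$ supported in $|y|\le C\ell$, with $D^k\rho=O(\ell^{-n-k})$. For large $K$, all neighborhoods used below lie in $Q$.

On a neighborhood of size $O(\ell)$, we have $\vartheta_n=1+O(\ell^\alpha)$ and $\vartheta_k=O(\ell^\alpha)$ for $k<n$. Put $A_k=-\vartheta_k/\vartheta_n=-\vartheta_k+O(\ell^{2\alpha})$. Then

$$
d\vartheta_\ell(e_j,e_k)(x_0)=\int(A_k\partial_j\rho-A_j\partial_k\rho)\,dy+O(\ell^{2\alpha-1}). \tag{9}
$$

The level sets of the $C^1$ function $(f^{-1})_n$ are graphs $y_n=H(y',\tau)$, with $H(0,\tau)=\tau$. They satisfy $\partial_kH=A_k(y',H)$ and $C^{-1}\le\partial_\tau H\le C$. The identity

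$$
H(y',\tau)-\tau=\int_0^1y'\cdot A\big(ty',H(ty',\tau)\big)\,dt
$$

shows that $H-\tau$ is $O(\ell^{1+\alpha})$ and has $C^\alpha$ seminorm $O(\ell)$ in $\tau$.

The integral in (9) equals $\iint\Psi\,\partial_\tau H\,d\tau\,dy'$, where

$$
\Psi=\partial_kH\,(\partial_j\rho)(y',H)-\partial_jH\,(\partial_k\rho)(y',H).
$$

In $\tau$, the function $\Psi$ has support of length $O(\ell)$ and $C^\alpha$ seminorm $O(\ell^{-n-1})$.

Young's inequality states that $|\int_Ju\,dv|\le C_\alpha[u]_\alpha[v]_\alpha|J|^{2\alpha}$ if $\alpha>1/2$ and $u$ vanishes at an endpoint of the interval $J$. Apply it with $u=\Psi$ and $v=H-\tau$, and integrate in $y'$. Replacing $\partial_\tau H$ by $1$ then costs

$$
O(\ell^{-n-1}\cdot\ell\cdot\ell^{2\alpha}\cdot\ell^{n-1})=O(\ell^{2\alpha-1}).
$$

Replacing $H$ by $\tau$ in the arguments of $\partial\rho$ costs

$$
O(\ell^\alpha\cdot\ell^{-n-2}\cdot\ell^{1+\alpha}\cdot\ell^n)=O(\ell^{2\alpha-1}).
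$$

The remaining integral vanishes for each $\tau$, by integration by parts in $y'$. ∎

### A.3 Proof of Proposition 1: Curvature obstruction

Assume $\alpha<1$, and work locally. Put $G=f_\ell^*g$ and $u_i=\frac12\log G_{ii}$. Since $f$ is Lipschitz, Taylor's formula gives $D^k(g\circ f_\ell-(g\circ f)_\ell)=O(\ell^{2-k})$. Together with (7), this yields

$$
DG=O(\ell^{\alpha-1}),\qquad D^kG_{ij}=O(\ell^{2\alpha-k})\quad(i\ne j,\ k\le2).
$$

The curvature tensor of $G$ is $f_\ell^*\mathrm{Rm}$, so it converges uniformly to $f^*\mathrm{Rm}$. Up to a sign convention, its components are

$$
\mathrm{Rm}_{ijkl}=S_{jk|il}-S_{jl|ik},\qquad
S_{ab|cd}=\tfrac12(\partial_a\partial_bG_{cd}+\partial_c\partial_dG_{ab})+\sum_{r,s}G^{rs}\Gamma_{r,ab}\Gamma_{s,cd}.
$$

Boundedness of $\mathrm{Rm}_{ijik}$ therefore implies

$$
\partial_j\partial_ku_i=O(\ell^{2\alpha-2})\qquad\text{for distinct }i,j,k. \tag{10}
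$$

The Christoffel sum in $S_{12|34}$ equals

$$
\partial_2u_1\,\Gamma_{1,34}+\partial_1u_2\,\Gamma_{2,34}+\partial_4u_3\,\Gamma_{3,12}+\partial_3u_4\,\Gamma_{4,12}+O(\ell^{4\alpha-2}),
$$

where, for example, $2\Gamma_{1,34}=\partial_3G_{14}+\partial_4G_{13}-\partial_1G_{34}$.

Let $w=e^{-u_1-u_2-u_3-u_4}$, and let $\chi$ be a test function. In $\int\chi wS_{12|34}$, move all derivatives off the off-diagonal entries. By (10), every resulting term is $O(\ell^{4\alpha-2})$, except multiples of

$$
\chi wG_{34}\,\partial_1\partial_2(u_1+u_2)\qquad\text{and}\qquad \chi wG_{12}\,\partial_3\partial_4(u_3+u_4).
$$

Each appears with coefficient $-\frac12$ from differentiating $w$, and with coefficient $+\frac12$ from the Christoffel sum. They cancel.

The same holds for the other pairings of the four indices. Hence $w\,\mathrm{Rm}_{1234}\to0$ in distributions. Its uniform limit is $\mathrm{Rm}(e_1,e_2,e_3,e_4)$. ∎

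### A.4 Proof of Theorem 3(b): Lower bound

Projecting the decoder output onto a fixed ball containing $\iota(Q)$ does not increase the loss. So assume that all outputs $y$ lie in this ball. Extend $\iota$ to an embedding of a neighborhood of a slightly larger cube $\tilde Q$. Put $\varepsilon=\sqrt{\beta/2}$ and

$$
k(x,y)=(\pi\beta)^{-n/2}e^{-|\iota(x)-y|^2/\beta},\qquad K_y(x)=k(x,y)\sqrt{\det g(x)}.
$$

The mean KL term is the divergence of the law of $(X,Z)$ from the product of the data law and the prior. Apply the inequality $D_{\rm KL}(P\|P')\ge\mathbb E_P\log T-\log\mathbb E_{P'}T$ with $T=W(x)k(x,\mathrm{Dec}(z))/p(x)$, where $W$ is bounded above and below by positive constants. This gives

$$
\Delta\ge\mathbb E\log W(X)-\log\sup_y\int_QWK_y\,dx. \tag{11}
$$

We first show that

$$
\sup_y\int_{\tilde Q}K_y\,dx\le1+O(\beta). \tag{12}
$$

Points of $\iota(\tilde Q)$ at a fixed positive distance from $y$ contribute an exponentially small amount. If $y$ is near $\iota(\tilde Q)$, let $r$ be its distance to the extended manifold. Write that manifold as a graph over the tangent plane at the nearest point, with coordinate $v$. Then $|\iota(x)-y|^2\ge r^2+(1-Cr)|v|^2$, and the volume element is at most $(1+C|v|^2)\,dv$. The local integral is at most $e^{-r^2/\beta}(1+Cr+C\beta)\le1+C'\beta$. This proves (12).

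Next, $\partial_1^2\log K_y\ge-C/\varepsilon^2$. So for some constant $C_0\ge4$,

$$
K_y(x)^2\le C_0\,K_y(x-\varepsilon I_1)\,K_y(x+\varepsilon I_1).
$$

By the arithmetic–geometric mean inequality,

$$
2K_y(x)-K_y(x+\varepsilon I_1)\le C_0\,K_y(x-\varepsilon I_1). \tag{13}
$$

Choose $W=1+2/C_0$ for $x_1<\varepsilon$, $W=1-1/C_0$ for $\varepsilon\le x_1<2\varepsilon$, and $W=1$ elsewhere. Integrating (13) over $Q\cap\{x_1<\varepsilon\}$ gives $\int_QWK_y\le\int_{\tilde Q}K_y$.

Each of the two layers has probability $(c_0+o(1))\varepsilon$, with the same $c_0>0$. Also $(1+2/C_0)(1-1/C_0)>1$. Hence $\mathbb E\log W\ge c_1\varepsilon$ for small $\varepsilon$, with $c_1>0$. Equations (11) and (12) now give $\Delta\ge c_1\varepsilon-O(\beta)$. ∎
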